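# The number of parallel rounds needed for structured variational inequalities with three blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normalized monotone variational inequalities with three compact blocks and $m$ linear coupling constraints. Each block belongs to a processor of unlimited computing power, and the processors exchange messages of length polynomial in $m$. For every fixed $\eta>0$, all large $m$ and $\varepsilon\le1/12$, we prove that any randomized method needs $\Omega(\min\{1/\varepsilon,\,m^{1/2-\eta}\})$ rounds to reach accuracy $\varepsilon$, even on linear feasibility problems of polynomial size. Conversely, $O(\min\{1/\varepsilon,\,\sqrt m\log(m/\varepsilon)\})$ rounds suffice. Thus the $O(1/t)$ rate of parallel splitting is optimal among all such methods up to $t=m^{1/2-\eta}$, and the exponent $1/2$ is sharp. The same construction shows that linear programming in $d$ variables with polynomial memory needs $d^{1/2-\eta}$ passes over the constraints, which matches the exponent attained by interior-point methods.

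**Keywords:** variational inequality problems, parallel decomposition, round complexity, lower bound, linear programming.

## 1. Introduction

Let $X,Y,Z$ be convex sets and let $f,g,h$ be monotone mappings on them. Write $u=(x,y,z)$, $U=X\times Y\times Z$, $F(u)=(f(x),g(y),h(z))$ and $Ku=Ax+By+Cz$, where $A,B,C$ have $m$ rows. The structured variational inequality with three blocks asks for $u^*\in U$ with $Ku^*=b$ such that $(u-u^*)^TF(u^*)\ge0$ whenever $u\in U$ and $Ku=b$. Its multiplier form VI$(W,Q)$ is to find $w^*=(u^*,\lambda^*)\in W=U\times R^m$ with

$$(w-w^*)^TQ(w^*)\ge0\quad\forall w\in W,\qquad Q(w)=\begin{pmatrix}F(u)-K^T\lambda\\ Ku-b\end{pmatrix}.\tag{1}$$

Parallel splitting methods for (1) treat the three blocks simultaneously and then reconcile the results. He [10] used augmented Lagrangian subproblems followed by a correction. Sun and Liu [18] replaced these subproblems by resolvent steps and obtained an ergodic $O(1/t)$ rate. The serial part of such a method is the sequence of exchanges between the blocks. This paper asks how short that sequence can be if the subproblems may be arbitrary and the messages may contain Hessians, bundles of cuts, or any other polynomial amount of information.

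Earlier lower bounds concern different models.

- The multi-round bounds of Arjevani and Shamir [1] and of Luo, Rodomanov and Stich [13] restrict the iterates to certain linear spans. Woodworth and Srebro [21] allow only gradient and proximal queries, in high dimension.
- For nonsmooth minimization in $R^m$ with polynomially many gradient queries per round, Nemirovski [14] proved a lower bound of about $m^{1/3}$ rounds. Bubeck, Jiang, Lee, Li and Sidford [4] reached about $\sqrt m$, and theirs is the closest result to ours. These proofs hide one function behind an oracle. A processor that owned the function would minimize it without communicating.
- The papers [19, 20, 9] count the total number of bits. About $m^2$ bits suffice for convex feasibility, up to logarithms [20], so counting bits cannot bound the rounds once messages are longer than that.

We determine the number of rounds, up to a factor $m^\eta$, for normalized problems, inverse polynomial accuracy and polynomial messages of at least $m^3$ bits. It is $\min\{1/\varepsilon,\sqrt m\}$. For $\varepsilon\ge m^{-1/2+\eta}$ the two bounds agree up to an absolute constant.

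The upper bound combines classical tools: Fitzpatrick's convex representation of monotone operators [8], a primal-dual iteration [5], and the universal barrier [16]. The main contribution is the lower bound. It rests on a linear system with only $T^{2+\eta}$ equations that follows $T$ steps of pointer chasing [17] and tolerates a normalized residual of order $1/T$.

The construction also applies to linear programming with $d$ variables whose constraints are read as a stream. With the barrier of Lee and Sidford [11], about $\sqrt d$ passes and $d^2$ words of memory suffice, up to logarithms [12]. The lower bounds of [6, 3] concern fixed dimension, and the polynomial pass bounds of [2] concern graph problems with subquadratic memory. We show that $d^{1/2-\eta}$ passes are necessary for any polynomial memory. To our knowledge, this exponent was not known to be optimal.

Section 2 describes the model. Section 3 gives the algorithms and the upper bound. Section 4 constructs the hard problems and proves an error bound for them. Section 5 derives the lower bounds, and Section 6 concludes.

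## 2. Preliminaries

Norms without a subscript are Euclidean. The dimensions of $x,y,z$ are arbitrary.

**Assumption**

(A1) $X,Y,Z$ are nonempty, compact and convex, and $f,g,h$ are monotone and continuous.

(A2) $\|Ax\|\le1$, $\|By\|\le1$ and $\|Cz\|\le1$ for all $(x,y,z)\in U$.

(A3) VI$(W,Q)$ has a solution with $\|\lambda^*\|\le1$.

For a solvable problem with compact blocks, (A2) and (A3) only fix the scale. They imply $\|b\|\le3$.

We call $\tilde w=(\tilde u,\tilde\lambda)\in W$ an *$\varepsilon$-solution* if

$$\|K\tilde u-b\|\le\varepsilon,\qquad(\tilde u-u)^TF(u)+\tilde\lambda^T(Ku-b)\le\varepsilon\quad\forall u\in U.\tag{2}$$

These are the two parts of the gap used in [18], because

$$(\tilde w-w)^TQ(w)=(\tilde u-u)^TF(u)+\tilde\lambda^T(Ku-b)-\lambda^T(K\tilde u-b).$$

Three processors know $(X,A,f)$, $(Y,B,g)$ and $(Z,C,h)$ respectively. All know $m$, $b$ and $\varepsilon$, and they may share random bits. In one *round*, each processor broadcasts $\ell$ bits, which may be any function of its own data, the random bits and the messages of earlier rounds. At the end each processor outputs its own component of $\tilde u$, and the first also outputs $\tilde\lambda$.

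Such a scheme is a *protocol*. It has *accuracy $\varepsilon$* if it returns an $\varepsilon$-solution with probability at least $2/3$ on every problem satisfying (A1)–(A3). Local computation is free.

The next theorem collects known facts from [16, Chapter 2] and [15, Sections 4.1–4.2]. It is used only in Section 3. For a barrier $\Psi$, put $\|v\|_\omega=(v^T\nabla^2\Psi(\omega)v)^{1/2}$, and let $\|\cdot\|_\omega^*$ be the dual norm.

**Theorem 1.** Every nonempty bounded open convex set in $R^d$ has a self-concordant barrier with parameter $O(d)$. Affine substitution preserves the parameter, and parameters add when barriers are added. If $\Psi$ is a barrier with parameter $\nu\ge1$ for a bounded set $D$, and $\omega\in D$, then:

(i) $\|\nabla\Psi(\omega)\|_\omega^*\le\sqrt\nu$.

(ii) If $\rho=\|v\|_\omega<1$, then $\omega+v\in D$ and
$$(1-\rho)^2\nabla^2\Psi(\omega)\preceq\nabla^2\Psi(\omega+v)\preceq(1-\rho)^{-2}\nabla^2\Psi(\omega).$$

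(iii) If $\omega\pm v\in D$, then $\|v\|_\omega\le\nu+2\sqrt\nu$.

(iv) If $\|\nabla\Psi(\omega)+\theta\|_\omega^*\le1/20$, then $\theta^T\omega-\inf_{\omega'\in D}\theta^T\omega'\le2\nu$.

## 3. Algorithms and upper bound

We first remove the operators, using the idea of [8]. Denote the data of processor $i$ by $(X_i,A_i,f_i)$, and put $d=3m+1$ and $\varepsilon'=\varepsilon/18$.

**Lemma 1.** Without communication, processor $i$ can form a compact convex subset $G_i$ of the unit ball of $R^d$ such that $0\in G_1+G_2+G_3$. Any points $\xi_i\in G_i$ with $\|\xi_1+\xi_2+\xi_3\|\le\varepsilon'$ can be converted locally into an $\varepsilon$-solution.

**Proof.** Let $\Omega_i$ consist of all $(x_i,\lambda_i,\tau_i)$ with $x_i\in X_i$, $\|\lambda_i\|\le1$, $|\tau_i|\le1$ and

$$(x_i-x')^Tf_i(x')+\lambda_i^TA_ix'\le\tau_i\quad\forall x'\in X_i.\tag{3}$$

This set is compact and convex. By monotonicity and (1),

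$$(x_i^*-x')^Tf_i(x')\le(x_i^*-x')^Tf_i(x_i^*)\le(\lambda^*)^TA_i(x_i^*-x').$$

Hence $\Omega_i$ contains $(x_i^*,\lambda^*,(\lambda^*)^TA_ix_i^*)$. Define the affine maps

$$E_1=(A_1x_1-b,\ \lambda_1,\ \lambda_1,\ \tau_1-b^T\lambda_1),$$
$$E_2=(A_2x_2,\ -\lambda_2,\ 0,\ \tau_2),\qquad E_3=(A_3x_3,\ 0,\ -\lambda_3,\ \tau_3).$$

We have $\|E_i\|\le6$ on $\Omega_i$, and the three maps sum to zero at the points just found. Put $G_i=E_i(\Omega_i)/6$.

Given the points $\xi_i$, choose preimages $(x_i,\lambda_i,\tau_i)\in\Omega_i$. Each of the four components of $E_1+E_2+E_3$ then has norm at most $\varepsilon/3$. Take $\tilde u=(x_1,x_2,x_3)$ and $\tilde\lambda=\lambda_1$. The first inequality in (2) is immediate. Adding the inequalities (3) and using (A2), we bound the left side of the second by

$$\tau_1+\tau_2+\tau_3-b^T\lambda_1+\|\lambda_1-\lambda_2\|+\|\lambda_1-\lambda_3\|\le\varepsilon.\qquad\square$$

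Write $\xi=(\xi_1,\xi_2,\xi_3)$, $G=G_1\times G_2\times G_3$ and $L\xi=\xi_1+\xi_2+\xi_3$. Fix $\xi^*\in G$ with $L\xi^*=0$. The first procedure is the iteration of [5] with rounded messages.

**Lemma 2.** A point $\tilde\xi\in G$ with $\|L\tilde\xi\|\le7/t$ can be found in $t$ rounds with $\ell=O(d\log(2dt))$.

**Proof.** Start from any $\xi^0\in G$. Put $e^k=L\xi^k$ and $v^k=e^1+\dots+e^k$, with $v^0=0$. In round $k+1$, processor $i$ broadcasts $\xi_i^k$ with error at most $1/(2t^2)$. All processors then know a vector $v^k+e^k+\zeta^k$ with $\|\zeta^k\|\le3/(2t)$. They compute, block by block, the projection

$$\xi^{k+1}=P_G\big(\xi^k-\tfrac13L^T(v^k+e^k+\zeta^k)\big).$$

Let $M=3I-L^TL\succeq0$. The projection inequality, tested at $\xi^*$, reads

$$(\xi^{k+1}-\xi^k)^TM(\xi^{k+1}-\xi^*)+(v^{k+1})^T(v^{k+1}-v^k)\le-(\zeta^k)^Te^{k+1}\le3\|\zeta^k\|.$$

So $\|\xi^k-\xi^*\|_M^2+\|v^k\|^2$ increases by at most $9/t$ per round. Its initial value is at most $36$, whence $\|v^t\|\le7$. Take $\tilde\xi=(\xi^1+\dots+\xi^t)/t$. $\square$

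The second procedure is a short-step path-following method [16]. Processor $i$ chooses a barrier $\Psi_i$ for the set

$$\{(\xi_i,s):\operatorname{dist}(\xi_i,G_i)<s<3\}.$$

Put $\omega=(\xi_1,\xi_2,s)$, $\xi_3=-\xi_1-\xi_2$ and $\Psi(\omega)=\sum_i\Psi_i(\xi_i,s)$. This is a barrier with a publicly known parameter $\nu=O(d)$. Its domain $D$ lies in the ball of radius $7$ about the origin and contains the ball of radius $1/3$ about $\omega^0=(0,0,2)$. Also $\inf_Ds=0$. Let $e_s$ be the coordinate vector of $s$, and let $\alpha=1/(21\sqrt\nu)$.

**The parallel path-following method**

**Step 0.** (Initialization) Set $\omega=\omega^0$. The processors broadcast the gradients of their terms, rounded so that the sum $\hat g$ is within $10^{-5}$ of $\nabla\Psi(\omega)$. Set $\theta=-\hat g$ and enter phase one.

**Step 1.** (Prediction) In phase one, replace $\theta$ by $(1-\alpha)\theta$ if $\|\theta\|>1/280$. Otherwise replace it by $e_s/280$, and use phase two from the next iteration on. In phase two, replace $\theta$ by $(1+\alpha)\theta$.

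**Step 2.** (Correction) The processors broadcast gradients and Hessians at $\omega$, rounded so that the sums $\hat g$ and $\hat H$ are within $10^{-5}$ of $\nabla\Psi(\omega)$ and $\nabla^2\Psi(\omega)$, the latter in operator norm. Replace $\omega$ by $\omega-\hat H^{-1}(\hat g+\theta)$.

**Step 3.** If the method is in phase two and $\|\theta\|\ge6\nu/\varepsilon'$, output $\tilde\xi_i=P_{G_i}(\xi_i)$. Otherwise return to Step 1.

**Lemma 3.** For $\varepsilon\le1/2$, the method stops after $O(\sqrt d\log(d/\varepsilon))$ rounds with $\|L\tilde\xi\|\le\varepsilon'$. Messages of $O(d^{5/2}\log(d/\varepsilon))$ bits suffice.

**Proof.** By Theorem 1(ii) and the bound on $D$,

$$\|v\|\le7\|v\|_\omega,\qquad\|v\|_\omega^*\le7\|v\|.\tag{4}$$

In particular $\hat H$ is invertible. We show that $N=\|\nabla\Psi(\omega)+\theta\|_\omega^*\le1/20$ before every prediction. This holds initially by (4).

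Scaling $\theta$ changes $N$ by at most $\alpha(\sqrt\nu+1/20)\le1/20$. The change of phase alters it by at most $14/280=1/20$. Thus $N\le1/10$ after Step 1.

Let $v$ be the correction and $\rho=\|v\|_\omega$. By (4),

$$\|\nabla^2\Psi(\omega)v+\nabla\Psi(\omega)+\theta\|_\omega^*\le10^{-5}(49\rho+7).$$

It follows that $\rho\le0.11$ and that the left side is at most $0.01$. Integrating Theorem 1(ii) gives

$$\|\nabla\Psi(\omega+v)-\nabla\Psi(\omega)-\nabla^2\Psi(\omega)v\|_\omega^*\le\frac{\rho^2}{1-\rho}.$$

So the new value of $N$ is at most $(0.01+\rho^2/(1-\rho))/(1-\rho)<1/20$.

By Theorem 1(i) and (iii), the gradient and Hessian at $\omega^0$ have norms polynomial in $\nu$. Phase one therefore takes $O(\sqrt\nu\log(2\nu))$ rounds, and phase two takes $O(\sqrt\nu\log(\nu/\varepsilon))$. At termination Theorem 1(iv) gives $s\le\varepsilon'/3$, so $\|L\tilde\xi\|\le3s\le\varepsilon'$.

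Each correction at most doubles the Hessian of $\Psi$. This Hessian dominates those of the three terms, and by (i) it also bounds their gradients. Hence each of the $O(d^2)$ numbers sent in round $k$ needs $O(k+\log d)$ bits. $\square$

Lemmas 1–3 give the upper bound.

**Theorem 2.** For $0<\varepsilon\le1/2$ there is a deterministic protocol of accuracy $\varepsilon$ with $\ell=O(m^{5/2}\log(m/\varepsilon))$ that uses

$$O\big(\min\{1/\varepsilon,\ \sqrt m\log(m/\varepsilon)\}\big)$$

rounds.

**Remark 1.** The sets $G_i$ and their barriers may be expensive to compute. Theorem 2 bounds communication only.

## 4. Hard problems and their error bound

Fix positive integers $a,r,T$ and a power of two $q$ such that, with $\kappa=a(r+1)$,

$$T\le q^r,\qquad q\ge2r\kappa^r.\tag{5}$$

Identify $\{0,\dots,q-1\}$ with the field $\mathbb F_q\subset\mathbb F_{q^2}$ by any bijection, and put $V=\mathbb F_q^a$. Given maps $\pi_0,\dots,\pi_{T-1}:V\to V$, define the *pointers*

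$$v_0=0,\qquad v_{t+1}=\pi_t(v_t).$$

We want linear equations that force nonnegative mass to follow these pointers, using far fewer than $|V|$ equations.

**Remark 2.** The idea is as follows. Represent each pointer by a short fingerprint, with inner products at most $\delta$ between different fingerprints, and equate the mean fingerprints at consecutive times. Mass on wrong pointers can then grow by a factor of about $1+\delta$ per step. This suggests $\delta\approx1/T$, which leads to about $T^3$ equations.

To save a factor of nearly $T$, we sort the mass by an address and compare fingerprints only within one address. Further equations fix the mass at each address in advance, on $r$ time scales. They force wrong mass to stay away from the true address at almost all later times, so a much larger $\delta$ can be used.

**Cells.** For $0\le j\le r$, a *cell of depth $j$* is a nonempty set of integers

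$$I=[s,s+q^{r-j})\cap[0,T),$$

where $s=s(I)$ is a nonnegative multiple of $q^{r-j}$. There is one cell of depth $0$, and the cells of depth $r$ are the singletons. A cell of depth $j<r$ splits into at most $q$ children, numbered $0,1,\dots$ from the left. Each $t\in\{1,\dots,T-1\}$ starts exactly one child with a nonzero number, namely the shallowest cell that starts at $t$. So there are $T-1$ such children.

**States.** Let $t[j]$ be the start of the cell of depth $j$ that contains $t$. Thus $t[0]=0$ and $t[r]=t$. The set $\Sigma_t$ of *states at time $t$* consists of all tuples

$$\sigma=(\sigma_0,\dots,\sigma_r)=(u_{t[0]},\dots,u_{t[r]}),$$

where $u_0=0$ and $u_1,\dots,u_t\in V$ are arbitrary. The set $\Sigma_0$ has one element. The *true state* is $\sigma^t=(v_{t[0]},\dots,v_{t[r]})$.

For $t\le T-2$ define $P_t:\Sigma_t\to\Sigma_{t+1}$ by

$$(P_t\sigma)_j=\begin{cases}\sigma_j,&(t+1)[j]=t[j],\\ \pi_t(\sigma_r),&(t+1)[j]=t+1.\end{cases}$$

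This map depends only on $\pi_t$, and $P_t\sigma^t=\sigma^{t+1}$.

**Addresses and fingerprints.** For $\sigma\in V^{r+1}$, let $\Phi_j^\sigma$ be the polynomial over $\mathbb F_q$ whose $a(j+1)$ coefficients are the entries of $\sigma_0,\dots,\sigma_j$. Its degree is less than $\kappa$. Two different such polynomials therefore agree at fewer than $\kappa$ points of $\mathbb F_{q^2}$.

For a cell $I$ of depth $j$, the *address* $\beta_I(\sigma)\in\mathbb F_q^j$ is defined recursively. It is empty at depth $0$. If $I'$ is child number $k$ of $I$, then

$$\beta_{I'}(\sigma)=\big(\beta_I(\sigma),\ \Phi_j^\sigma(k)\big).\tag{6}$$

Let $\phi(\sigma)\in\{0,1\}^{q^4}$ be the indicator vector of the graph of $\Phi_r^\sigma$ on $\mathbb F_{q^2}$. This is a standard family of nearly orthogonal vectors; see DeVore [7]. With $e_\beta$ denoting a coordinate vector, put

$$\psi_t(\sigma)=q^{-1}\,e_{\beta_{\{t\}}(\sigma)}\otimes\phi(\sigma)\in R^{q^{r+4}}.$$

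These are nonnegative unit vectors. For $\sigma\ne\sigma'$, the product $\psi_t(\sigma)^T\psi_t(\sigma')$ is zero if the addresses differ, and is at most $\kappa/q^2$ otherwise.

**Equations.** The unknowns are numbers $p_t(\sigma)\ge0$ for $0\le t<T$ and $\sigma\in\Sigma_t$. For $1\le t<T$ we impose

$$\rho_t:=\sum_{\sigma\in\Sigma_{t-1}}p_{t-1}(\sigma)\,\psi_t(P_{t-1}\sigma)-\sum_{\sigma\in\Sigma_t}p_t(\sigma)\,\psi_t(\sigma)=0.\tag{7}$$

For each child $I'$ of a cell $I$, with $s=s(I)$ and $s'=s(I')$, we impose

$$\gamma_{I'}:=\sum_{\sigma\in\Sigma_{s'}}p_{s'}(\sigma)\,e_{\beta_{I'}(\sigma)}-\sum_{\sigma\in\Sigma_s}p_s(\sigma)\,e_{\beta_{I'}(\sigma)}=0.\tag{8}$$

For child number $0$ the vector $\gamma_{I'}$ vanishes identically, and the equation is omitted. Thus (7) has $T-1$ groups of $q^{r+4}$ rows, and (8) has $T-1$ groups of at most $q^r$ rows.

The *true point* has $p_t(\sigma^t)=1$ for every $t$ and all other entries zero. It satisfies (7) because $P_{t-1}\sigma^{t-1}=\sigma^t$. If $I$ has depth $j$, then $\sigma^s$ and $\sigma^{s'}$ share the components $0,\dots,j$, and so

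$$\beta_{I'}(\sigma^{s'})=\beta_{I'}(\sigma^s).\tag{9}$$

Hence the true point satisfies (8) as well.

Now let $p\ge0$ be arbitrary. Define the true mass and its total loss by

$$S_t=p_t(\sigma^t),\qquad\Lambda=\sum_{t=1}^{T-1}(S_{t-1}-S_t)_+.$$

For a cell $I$ with start $s$, the wrong mass at the true address is

$$J_I=\sum\big\{p_s(\sigma):\ \sigma\in\Sigma_s,\ \sigma\ne\sigma^s,\ \beta_I(\sigma)=\beta_I(\sigma^s)\big\}.$$

Let $\mathcal J_j$ be the sum of $J_I$ over the cells of depth $j$. For $j\ge1$, let $\Gamma_j$ be the sum of $\|\gamma_I\|$ over these cells. The next two lemmas bound loss by wrong mass, and wrong mass by loss.

**Lemma 4.** We have

$$\Lambda\le\frac{\kappa}{q^2}\,\mathcal J_r+\sum_{t=1}^{T-1}\|\rho_t\|.$$

**Proof.** Take the inner product of $\rho_t$ with the unit vector $\psi_t(\sigma^t)$. The first sum in (7) contributes at least $S_{t-1}$, since all its terms are nonnegative. The second sum contributes at most $S_t+\kappa q^{-2}J_{\{t\}}$. Thus

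$$(S_{t-1}-S_t)_+\le\kappa q^{-2}J_{\{t\}}+\|\rho_t\|.$$

Sum over $t$. $\square$

**Lemma 5.** We have $\mathcal J_0=0$ and, for $0\le j<r$,

$$\mathcal J_{j+1}\le\kappa\,\mathcal J_j+q\Lambda+\Gamma_{j+1}.$$

**Proof.** The first claim holds because $\Sigma_0=\{\sigma^0\}$.

Let $I$ have depth $j$ and start $s$, and let $\mathcal B$ be the set of states counted in $J_I$. Let $I'$ be child number $k$ of $I$, with start $s'$. Read the coordinate of $\gamma_{I'}$ indexed by the address (9). By (6),

$$S_{s'}+J_{I'}\le S_s+\sum\big\{p_s(\sigma):\sigma\in\mathcal B,\ \Phi_j^\sigma(k)=\Phi_j^{\sigma^s}(k)\big\}+\|\gamma_{I'}\|.\tag{10}$$

Since $s$ starts a cell of depth $j$, we have $s[j]=\dots=s[r]=s$. A state in $\Sigma_s$ is therefore determined by its components $0,\dots,j$. Consequently $\Phi_j^\sigma\ne\Phi_j^{\sigma^s}$ for every $\sigma\in\mathcal B$. Each such $\sigma$ occurs in the sum in (10) for fewer than $\kappa$ values of $k$.

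Moreover $S_s-S_{s'}\le\Lambda_I$, where

$$\Lambda_I=\sum_{t\in I,\ t>s}(S_{t-1}-S_t)_+.$$

Summing (10) over the at most $q$ children of $I$ gives

$$\sum_{I'}J_{I'}\le\kappa J_I+q\Lambda_I+\sum_{I'}\|\gamma_{I'}\|.$$

The cells of depth $j$ are disjoint, so their values $\Lambda_I$ sum to at most $\Lambda$. Summing over these cells proves the lemma. $\square$

The two estimates combine into an error bound with an absolute constant.

**Theorem 3.** Under (5), every $p\ge0$ satisfies

$$S_0-S_{T-1}\le2\Big(\sum_t\|\rho_t\|+\sum_I\|\gamma_I\|\Big).\tag{11}$$

**Proof.** Put $\Gamma=\Gamma_1+\dots+\Gamma_r$. Iterating Lemma 5 gives $\mathcal J_r\le\kappa^{r-1}(rq\Lambda+\Gamma)$. By Lemma 4 and (5),

$$\Lambda\le\frac{r\kappa^r}{q}\Lambda+\frac{\kappa^r}{q^2}\Gamma+\sum_t\|\rho_t\|\le\frac12\Lambda+\Gamma+\sum_t\|\rho_t\|.$$

Since $S_0-S_{T-1}\le\Lambda$, inequality (11) follows. $\square$

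## 5. Lower bounds for rounds and passes

Put $n=|V|$, and fix $\chi:V\to\{-1,1\}$ taking each value $n/2$ times. The next lemma is a form of the pointer-chasing bound of Nisan and Wigderson [17]. We include a proof for simultaneous messages.

**Lemma 6.** Let the first processor hold the maps $\pi_t$ with $t$ even, the second those with $t$ odd, and the third no input. Suppose that

$$n>36\,T^3(3\ell+\log_2n).\tag{12}$$

If the third processor outputs $\chi(v_T)$ with probability at least $2/3$ on every input, then the protocol has at least $T$ rounds.

**Proof.** Suppose that it has $T-1$ rounds, padding if necessary. Choose the maps independently and uniformly. Fix the random bits so that the success probability over the maps is at least $2/3$.

Let $\mathcal H_k$ consist of the messages of the first $k$ rounds together with $v_0,\dots,v_k$. Specifying $\mathcal H_k$ imposes separate conditions on the two inputs, so they are independent given $\mathcal H_k$. Let $\delta_k$ be the expected total variation distance between the law of $v_{k+1}$ given $\mathcal H_k$ and the uniform law. Then $\delta_0=0$.

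For $k\le T-2$, let $\mathcal H'$ consist of $\mathcal H_k$ and the message sent in round $k+1$ by the owner of $\pi_{k+1}$. The inputs are still independent given $\mathcal H'$. The pointer $v_{k+1}=\pi_k(v_k)$ is determined by the other input, so its law given $\mathcal H'$ equals its law given $\mathcal H_k$. The rest of $\mathcal H_{k+1}$ is also determined by $\mathcal H'$ and that other input. Hence the law of $\pi_{k+1}$ given $\mathcal H_{k+1}$ equals its law given $\mathcal H'$.

Let $\Delta(v)\in[0,1]$ be the distance from uniform of the law of $\pi_{k+1}(v)$ given $\mathcal H'$. We obtain

$$\delta_{k+1}=\mathbb E\sum_v\Pr(v_{k+1}=v\mid\mathcal H')\,\Delta(v)\le\delta_k+\frac1n\sum_v\mathbb E\,\Delta(v).$$

The $n$ values $\pi_{k+1}(v)$ are independent and uniform. So their mutual informations with $\mathcal H'$ sum to at most the entropy of $\mathcal H'$, which is at most $T(3\ell+\log_2n)$ bits. Pinsker's and Jensen's inequalities give

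$$\delta_{k+1}\le\delta_k+\sqrt{T(3\ell+\log_2n)/n}.$$

By (12), $\delta_{T-1}<1/6$. The output is determined by $\mathcal H_{T-1}$, so it equals $\chi(v_T)$ with probability at most $1/2+\delta_{T-1}<2/3$. This is a contradiction. $\square$

We can now prove the main result.

**Theorem 4.** Fix $0<\eta<1/2$ and an integer $c\ge1$. There is $m_0=m_0(\eta,c)$ such that, for all $m\ge m_0$ and all $\varepsilon>0$, every randomized protocol of accuracy $\varepsilon$ with $\ell\le m^c$ has at least

$$T=\Big\lfloor\min\Big\{\frac1{12\varepsilon},\ m^{1/2-\eta}\Big\}\Big\rfloor$$

rounds. This holds already for problems in which $f=g=h=0$, $b=0$, the sets $X$ and $Y$ are products of simplices, $Z=[-1,1]$, and the number of variables is $m^{O_{\eta,c}(1)}$.

**Proof.** We may assume $T\ge1$. Put $r=\lceil1/\eta\rceil$ and $a=(2r+5)(c+2)$. Let $q$ be the largest power of two with $2q^{2r+4}\le m$. Then

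$$q^r\ge2^{-r-1}m^{1/2-1/(r+2)}.\tag{13}$$

Since $1/(r+2)<\eta$, both conditions in (5) hold for large $m$. For large $m$ we also have $m<2(2q)^{2r+4}\le q^{2r+5}$. Therefore $m^{c+2}\le n\le m^{2(c+2)}$. As $T^3\le m^{3/2}$, condition (12) holds too.

Restrict each $p_t$ to the probability simplex on $\Sigma_t$. Let $x$ collect the $p_t$ with $t$ even, and let $y$ collect those with $t$ odd. If $T=1$, take $Y$ to be a point and $B=0$. To (7) and (8) add the single equation

$$\rho_{\rm out}:=z-\sum_{\sigma\in\Sigma_{T-1}}p_{T-1}(\sigma)\,\chi(\pi_{T-1}(\sigma_r))=0.\tag{14}$$

There are at most $T(q^{r+4}+q^r)+1\le m$ rows. Divide them by $2\sqrt T$ and append zero rows, obtaining a system $Ax+By+Cz=0$ with $m$ rows. It has at most $Tn^{r+1}+2$ variables.

The columns of $p_t$ involve no map other than $\pi_t$, and $C$ involves none. So the processors of Lemma 6 can form their data without communication.

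There are fewer than $2T$ groups of rows. Before scaling, the contribution of one block to a group in (7) or (8) is a difference of two nonnegative vectors of norm at most one, so its squared norm is at most $2$. Its contribution to (14) has absolute value at most one. This proves (A2). The true point with $z=\chi(v_T)$ is feasible, so (A3) holds with $\lambda^*=0$. Assumption (A1) is clear.

Let $u\in U$ satisfy $\|Ku\|\le\varepsilon$. Here $S_0=1$. By (14), Theorem 3 and the Cauchy–Schwarz inequality,

$$\begin{aligned}|z-\chi(v_T)|&\le|\rho_{\rm out}|+2(1-S_{T-1})\\&\le4\Big(|\rho_{\rm out}|+\sum_t\|\rho_t\|+\sum_I\|\gamma_I\|\Big)\\&\le4\sqrt{2T}\cdot2\sqrt T\,\varepsilon=8\sqrt2\,T\varepsilon<1.\end{aligned}$$

Thus the sign of the third processor's output is $\chi(v_T)$. By Lemma 6, the protocol has at least $T$ rounds. $\square$

**Remark 3.** Let $c\ge3$ and let $m$ be large. By Theorems 2 and 4, the optimal number of rounds is $\Theta(1/\varepsilon)$ for $m^{-1/2+\eta}\le\varepsilon\le1/12$. For $m^{-c}\le\varepsilon\le m^{-1/2}$ it lies between $\lfloor m^{1/2-\eta}\rfloor$ and $O_c(\sqrt m\log m)$.

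**Remark 4.** Replacing $X,Y,Z$ by $AX,BY,CZ$ shows that the lower bound also holds when the three matrices are identities and the three sets lie in the unit ball. The difficulty therefore persists for perfectly conditioned coupling matrices.

**Remark 5.** If the problems may have superpolynomial size, then $m^{1/2-\eta}$ can be replaced by $\sqrt m\exp(-O(\sqrt{\ln m\ln\ln m}))$. Take $r=\lfloor\frac12\sqrt{\ln m/\ln\ln m}\rfloor$ in the proof. For large $m$ we have $\kappa\le\ln m$, so

$$\ln(2r\kappa^r)\le(\tfrac12+o(1))\sqrt{\ln m\ln\ln m},\qquad\ln q=(1+o(1))\sqrt{\ln m\ln\ln m}.$$

Hence $q\ge2r\kappa^r$ and $q\ge2^{2r+5}$. The argument then applies to $T=\lfloor\min\{1/(12\varepsilon),q^r\}\rfloor$, and (13) gives the claim.

Finally we turn to linear programming. A *streaming algorithm* reads a list of vectors in a fixed order, possibly several times, and keeps a limited number of bits between consecutive vectors.

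**Theorem 5.** Fix $0<\eta<1/2$ and an integer $c\ge1$, and let $d$ be sufficiently large. Consider lists of $d^{O_{\eta,c}(1)}$ vectors $a_i\in\{-1,0,1\}^d$ for which one of the following holds:

(a) the origin lies in the convex hull of the $a_i$, so the system $a_i^Ty>0$ has no solution;

(b) some unit vector $y$ satisfies $a_i^Ty\ge1/d$ for all $i$.

Any randomized streaming algorithm with $d^c$ bits of memory that distinguishes (a) from (b) with probability at least $2/3$ needs at least $d^{1/2-\eta}$ passes.

**Proof.** Choose $r,a,q$ as in Theorem 4, with $m=d$ and with $\eta/2$ in place of $\eta$. Put $T=\lfloor d^{(1-\eta)/2}\rfloor$ and $\mu_t=\sum_\sigma p_t(\sigma)$. Consider the linear map that sends $p$ to:

- the vectors $q\rho_t$ and $\gamma_I$;
- the differences $\mu_{t-1}-\mu_t$ for $1\le t<T$;
- the number $\sum\{p_{T-1}(\sigma):\chi(\pi_{T-1}(\sigma_r))=-1\}$.

Its matrix has entries in $\{-1,0,1\}$. It has at most $T(q^{r+4}+q^r+1)+1\le d$ rows, in at most $3T$ groups. Let the $a_i$ be its columns, padded with zeros.

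If $\chi(v_T)=1$, the true point is mapped to zero, and (a) holds.

Suppose that $\chi(v_T)=-1$. Let $p\ge0$ have total mass one, and let its image have norm $\zeta$. Some $\mu_t$ is at least $1/T$. Also $\mu_0=S_0$, and $S_{T-1}$ is at most the last quantity in the list above. By Theorem 3,

$$\frac1T\le\sum_t|\mu_{t-1}-\mu_t|+S_{T-1}+2\Big(\sum_t\|\rho_t\|+\sum_I\|\gamma_I\|\Big)\le2\sqrt{3T}\,\zeta.$$

The convex hull is therefore at distance at least $1/(4T^{3/2})\ge1/d$ from the origin. The direction of its nearest point gives (b).

List the columns with even $t$ first and those with odd $t$ afterwards. The first two processors of Lemma 6 simulate one pass in two rounds by broadcasting the memory contents. Hence at least $T/2\ge d^{1/2-\eta}$ passes are needed. $\square$

**Remark 6.** Theorem 5 applies to every interior-point method whose iterations can each be implemented in polylogarithmically many passes with memory polynomial in $d$. Whatever barrier, weights or step rule it uses, such a method cannot solve all these problems in $d^{1/2-\eta}$ iterations.

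## 6. Conclusions

For normalized three-block monotone variational inequalities and polynomial messages, no choice of subproblems or corrections improves the worst-case $O(1/t)$ rate during the first $m^{1/2-\eta}$ rounds. Inverse polynomial accuracy is attainable in $O(\sqrt m\log m)$ rounds. The same exponent $1/2$ governs the number of passes for linear programming with polynomial memory. We have not closed the subpolynomial gap in Remark 5, and we have not determined the dependence on $\log(1/\varepsilon)$ at superpolynomial accuracy.

## 7. References

[1] Arjevani Y., Shamir O., *Communication complexity of distributed convex learning and optimization*, NIPS (2015), arXiv:1506.01900.

[2] Assadi S., Chen Y., Khanna S., *Polynomial pass lower bounds for graph streaming algorithms*, STOC (2019).

[3] Assadi S., Karpov N., Zhang Q., *Distributed and streaming linear programming in low dimensions*, PODS (2019).

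[4] Bubeck S., Jiang Q., Lee Y.T., Li Y., Sidford A., *Complexity of highly parallel non-smooth convex optimization*, NeurIPS (2019).

[5] Chambolle A., Pock T., *A first-order primal-dual algorithm for convex problems with applications to imaging*, Journal of Mathematical Imaging and Vision, 40 (2011), pp. 120-145.

[6] Chan T.M., Chen E.Y., *Multi-pass geometric algorithms*, Discrete and Computational Geometry, 37 (2007), pp. 79-102.

[7] DeVore R.A., *Deterministic constructions of compressed sensing matrices*, Journal of Complexity, 23 (2007), pp. 918-925.

[8] Fitzpatrick S., *Representing monotone operators by convex functions*, Proceedings of the Centre for Mathematical Analysis, Australian National University, 20 (1988), pp. 59-65.

[9] Ghadiri M., Lee Y.T., Padmanabhan S., Swartworth W., Woodruff D.P., Ye G., *Improving the bit complexity of communication for distributed convex optimization*, STOC (2024), arXiv:2403.19146.

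[10] He B.S., *Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities*, Computational Optimization and Applications, 42 (2009), pp. 195-212.

[11] Lee Y.T., Sidford A., *Path finding methods for linear programming*, FOCS (2014).

[12] Liu S.C., Song Z., Zhang H., Zhang L., Zhou T., *Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching*, ICALP (2023).

[13] Luo R., Rodomanov A., Stich S.U., *Efficient gradient methods for distributed saddle problems*, arXiv:2605.18604 (2026).

[14] Nemirovski A., *On parallel complexity of nonsmooth convex optimization*, Journal of Complexity, 10 (1994), pp. 451-463.

[15] Nesterov Y., Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[16] Nesterov Y., Nemirovskii A., Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

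[17] Nisan N., Wigderson A., *Rounds in communication complexity revisited*, SIAM Journal on Computing, 22 (1993), pp. 211-219.

[18] Sun M., Liu J., *A parallel descent-like prediction-correction method for structured variational inequalities with three blocks*, Journal of Information and Computing Science, 10(2) (2015), pp. 90-97.

[19] Tsitsiklis J.N., Luo Z.Q., *Communication complexity of convex optimization*, Journal of Complexity, 3 (1987), pp. 231-243.

[20] Vempala S.S., Wang R., Woodruff D.P., *The communication complexity of optimization*, SODA (2020), arXiv:1906.05832.

[21] Woodworth B., Srebro N., *Tight complexity bounds for optimizing composite objectives*, NIPS (2016).
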